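\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\prox}{\operatorname{prox}}

\title{A short convergence proof for the inertial regularized algorithm for equilibrium problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article gives a short proof of Hieu's theorem that the inertial regularized algorithm, with diminishing and non-summable stepsizes, converges strongly on strongly pseudomonotone equilibrium problems of Lipschitz type. The proof uses a sum of two nonnegative terms, one of which is a fixed multiple of the squared error. Convexity and the parallelogram law show that this sum contracts at each step. The inertial parameters need not be monotone, and an explicit error bound is obtained. The same contraction gives Hieu's linear convergence theorem, under a weaker hypothesis and with a better rate.
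\end{abstract}

\section{Introduction}\label{intro}

The equilibrium problem \cite{BO} is a common framework for minimization problems, variational inequalities and Nash games. Many methods for it are built from proximal steps, and these are often preceded by an extrapolation, as in the inertial proximal method of Alvarez and Attouch \cite{AA}. Hieu \cite{H} proposed such a method with one proximal step per iteration. His main result \cite[Theorem 1]{H} concerns strongly pseudomonotone bifunctions of Lipschitz type. It says that the iterates $x_n$ converge strongly to the solution $x^*$ if the stepsizes tend to zero and have infinite sum, and the inertial parameters $\theta_n\ge0$ are non-decreasing and bounded by some $\theta_*<1/3$.

The proof in \cite{H} follows the scheme of \cite{AA}. An energy containing the negative term $-\theta_n\|x_{n-1}-x^*\|^2$ is shown to be non-increasing. An induction bounds the iterates, and hence bounds the energy from below. This gives $\sum\|x_{n+1}-x_n\|^2<\infty$. A lemma of \cite{AA} on real sequences then shows that $\|x_n-x^*\|$ has a limit, and a second summation shows that the limit is zero.

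The closest later argument, and the shortest that we know, is due to Maul\'en, Fierro and Peypouquet \cite[Proposition 8 and Theorem 9]{MFP}. For inertial Krasnoselskii--Mann iterations of quasi-contractive operators, they show that an energy of the same kind contracts. Their energy also has a negative term. They determine its sign by contradiction, and recover the error from it by solving a second recursion. They too assume non-decreasing inertial parameters; see \cite{CP} for an extension to perturbed iterations. General inertial sequences for maximally monotone operators are treated through weighted sums by Attouch and Cabot \cite{AC}. Rates for a relaxed inertial method for strongly quasiconvex equilibrium problems, with stepsizes bounded away from zero, are given in \cite{DP}.

In this paper we work with
\[
V_n=(1-\theta_*)\|x_n-x^*\|^2+\theta_*\max\bigl\{0,\ \|2x_n-x_{n-1}-x^*\|^2-\|x_n-x^*\|^2\bigr\}.
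\]
We show that $(1+\gamma\lambda_n)V_{n+1}\le V_n$ for large $n$, where $\lambda_n$ is the stepsize and $\gamma$ is the modulus of strong pseudomonotonicity. Since $V_n$ bounds the error by definition, the theorem follows at once. We need no boundedness or sign argument, no summability of the increments, no lemma on real sequences and no second recursion. We also never compare $\theta_n$ with $\theta_{n+1}$, so the monotonicity hypothesis can be dropped.

Sect.~\ref{pre} states the assumptions and two standard facts. Sect.~\ref{main} recalls the algorithm and proves the contraction. Sect.~\ref{IRM1} deduces strong convergence, and Sect.~\ref{IRM2} deduces linear convergence for a constant stepsize.

\section{Preliminaries}\label{pre}

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $f:H\times H\to\mathbb R$. The equilibrium problem is
\[
\text{find } x^*\in C \text{ such that } f(x^*,y)\ge0 \text{ for all } y\in C. \tag{EP}
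\]
We make the assumptions of \cite{H}, with constants $\gamma>0$ and $L>0$.
\begin{itemize}
\item[(A1)] $f(x,x)=0$ for $x\in C$.
\item[(A2)] If $x,y\in C$ and $f(x,y)\ge0$, then $f(y,x)\le-\gamma\|x-y\|^2$.
\item[(A3)] $f(x,z)-f(x,y)\le f(y,z)+L\|x-y\|\,\|y-z\|$ for $x,y,z\in H$.
\item[(A4)] On $C$, each $f(x,\cdot)$ is convex and lower semicontinuous, and each $f(\cdot,y)$ is hemicontinuous, that is, continuous along segments.
\end{itemize}

For a convex lower semicontinuous $g:C\to\mathbb R$, a number $\lambda>0$ and a point $w\in H$, let $\prox_{\lambda g}(w)$ be the unique minimizer of $\lambda g+\frac12\|\cdot-w\|^2$ over $C$. It has the following textbook property \cite{BC}.

\begin{lemma}\label{prox}
If $p=\prox_{\lambda g}(w)$ and $y\in C$, then
\[
\|p-y\|^2\le\|w-y\|^2-\|w-p\|^2+2\lambda\bigl(g(y)-g(p)\bigr).
\]
\end{lemma}

\begin{proof}
Compare the objective at $p$ and at $p+s(y-p)$, use the convexity of $g$, divide by $s$ and let $s\downarrow0$. This gives $\langle w-p,y-p\rangle\le\lambda(g(y)-g(p))$. Twice the left side equals $\|w-p\|^2+\|p-y\|^2-\|w-y\|^2$.
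\end{proof}

\begin{remark}
Under (A1)--(A4), problem (EP) has exactly one solution, which we call $x^*$. This is taken as known in \cite{H}; we recall the classical argument for completeness. For $y\in C$, the set $K(y)=\{x\in C: f(y,x)+\gamma\|x-y\|^2\le0\}$ is closed and convex. It is bounded, because $f(y,\cdot)$ has a continuous affine minorant, and so it is weakly compact. If $x$ is a convex combination of $y_1,\dots,y_m\in C$, then $0=f(x,x)\le\max_i f(x,y_i)$, so $x\in\bigcup_iK(y_i)$ by (A2). Fan's lemma \cite[Lemma 1]{F} states that compact sets with this covering property in a Hausdorff topological vector space have a common point. Let $x^*$ be such a point. For $y\in C$, $0<s<1$ and $z_s=x^*+s(y-x^*)$, we have $f(z_s,x^*)\le0$, and therefore $0=f(z_s,z_s)\le sf(z_s,y)$. Dividing by $s$ and letting $s\downarrow0$ gives $f(x^*,y)\ge0$. Any solution $\bar x$ satisfies $0\le f(\bar x,x^*)\le-\gamma\|\bar x-x^*\|^2$, so $\bar x=x^*$.
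\end{remark}

\section{The inertial regularized algorithm}\label{main}

\begin{algorithm}[Hieu \cite{H}]\label{alg}
Take $x_0,x_1\in C$, stepsizes $\lambda_n>0$ and inertial parameters $\theta_n\in[0,1]$. For $n\ge1$, set
\[
w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=\prox_{\lambda_nf(w_n,\cdot)}(w_n).
\]
\end{algorithm}

If $x_{n+1}=w_n$, then this point solves (EP), by Lemma~\ref{prox} and (A1), and one may stop. As in \cite{H}, we study the infinite sequence.

Suppose that $\theta_n\le\theta_*<1$ for all $n$. Put $y_n=2x_n-x_{n-1}$ and
\[
a_n=\|x_n-x^*\|^2,\qquad t_n=\max\bigl\{0,\ \|y_n-x^*\|^2-a_n\bigr\},\qquad V_n=(1-\theta_*)a_n+\theta_*t_n .
\]
We also write
\[
q_n=1+\lambda_n\bigl(2\gamma-L\sqrt{\lambda_n}\bigr),\qquad \sigma_n=1-L\sqrt{\lambda_n}.
\]
Both convergence theorems come from the next lemma.

\begin{lemma}\label{key}
Assume {\rm(A1)--(A4)}. Then $q_nV_{n+1}\le V_n$ for every $n\ge1$ such that
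\begin{equation}\label{cond}
q_n\ge1\qquad\text{and}\qquad 2\theta_*q_n\le(1-\theta_*)\sigma_n .
\end{equation}
\end{lemma}

\begin{proof}
\emph{The proximal step.} Let $r=\|w_n-x_{n+1}\|$. Since $f(x^*,x_{n+1})\ge0$, (A2) gives $f(x_{n+1},x^*)\le-\gamma a_{n+1}$. By Lemma~\ref{prox} and (A3),
\begin{align*}
a_{n+1}-\|w_n-x^*\|^2+r^2&\le2\lambda_n\bigl(f(w_n,x^*)-f(w_n,x_{n+1})\bigr)\\
&\le-2\gamma\lambda_na_{n+1}+2L\lambda_n\,r\sqrt{a_{n+1}}\\
&\le-2\gamma\lambda_na_{n+1}+L\sqrt{\lambda_n}\,\bigl(r^2+\lambda_na_{n+1}\bigr).
\end{align*}
That is,
\begin{equation}\label{step}
q_na_{n+1}\le h(w_n),\qquad\text{where}\quad h(w)=\|w-x^*\|^2-\sigma_n\|w-x_{n+1}\|^2 .
\end{equation}

\emph{Convexity.} Let $d=\|x_{n+1}-x_n\|$. The function $h$ is convex, since it is $(1-\sigma_n)\|w\|^2$ plus an affine function. We have $h(x_n)=a_n-\sigma_nd^2$. Also $h(y_n)\le a_n+t_n$, because $\sigma_n\ge0$ by \eqref{cond}. As $w_n=(1-\theta_n)x_n+\theta_ny_n$, we get
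\[
q_na_{n+1}\le a_n+\theta_nt_n-(1-\theta_n)\sigma_nd^2 .
\]
By $\theta_n\le\theta_*$ and \eqref{cond}, this implies
\begin{equation}\label{conv}
q_n\bigl(a_{n+1}+2\theta_*d^2\bigr)\le a_n+\theta_*t_n .
\end{equation}

\emph{The parallelogram law.} The point $x_{n+1}$ is the midpoint of $x_n$ and $y_{n+1}$, so $\|y_{n+1}-x^*\|^2+a_n=2a_{n+1}+2d^2$. Hence
\begin{equation}\label{max}
V_{n+1}=\max\bigl\{(1-\theta_*)a_{n+1},\ \ a_{n+1}+2\theta_*d^2-\theta_*a_n\bigr\}.
\end{equation}
Multiply by $q_n\ge1$ and apply \eqref{conv} to both entries:
\[
q_nV_{n+1}\le\max\bigl\{(1-\theta_*)(a_n+\theta_*t_n),\ \ (1-\theta_*)a_n+\theta_*t_n\bigr\}=V_n.\qedhere
\]
\end{proof}

\begin{remark}
Inequality \eqref{step} is also the starting point in \cite{H}; the two proofs differ from there on. The second entry in \eqref{max} is the energy of Alvarez and Attouch \cite{AA} with the inertial parameter frozen at $\theta_*$. Positive parts of increments also occur in their lemma on real sequences. For $\theta_*=1/3$, that entry equals $\frac13(a_{n+1}+\|y_{n+1}-x^*\|^2)$. Up to a factor, this is the quadratic form attached to the two-step backward differentiation formula in Dahlquist's theory of $G$-stability \cite{D}. The point $y_n$ is familiar from reflected gradient methods \cite{M}, although here it is used only in the analysis. Aiming at a contraction rather than a summation is the strategy of \cite{MFP}. What we add is the convexity argument for \eqref{conv} and the maximum in \eqref{max}.
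\end{remark}

\section{Convergence without prior constants}\label{IRM1}

The following conditions involve neither $\gamma$ nor $L$:
\[
\text{(H1)}\ \ \lambda_n\to0,\qquad
\text{(H2)}\ \ \sum_n\lambda_n=\infty,\qquad
\text{(H3$'$)}\ \ 0\le\theta_n\le\theta_*<\tfrac13\ \text{ for all } n .
\]
Hypothesis (H3) of \cite{H} is (H3$'$) together with the requirement that $\{\theta_n\}$ be non-decreasing. The next result therefore contains \cite[Theorem 1]{H}.

\begin{theorem}\label{theo1}
Assume {\rm(A1)--(A4)}, {\rm(H1)}, {\rm(H2)} and {\rm(H3$'$)}. Then the iterates of Algorithm~\ref{alg} converge strongly to $x^*$. More precisely, there is $n_0\ge1$ such that
\begin{equation}\label{rate}
\|x_{n+1}-x^*\|^2\le\frac{V_{n_0}}{(1-\theta_*)\prod_{i=n_0}^n(1+\gamma\lambda_i)}\qquad\text{for all } n\ge n_0 .
\end{equation}
\end{theorem}

\begin{proof}
By (H1), $q_n\to1$ and $\sigma_n\to1$. By (H3$'$), $2\theta_*<1-\theta_*$. So there is $n_0$ such that, for $n\ge n_0$, we have $2\theta_*q_n\le(1-\theta_*)\sigma_n$ and $L\sqrt{\lambda_n}\le\gamma$. The last inequality means $q_n\ge1+\gamma\lambda_n$. Lemma~\ref{key} now gives $(1+\gamma\lambda_n)V_{n+1}\le V_n$ for $n\ge n_0$. Since $(1-\theta_*)a_{n+1}\le V_{n+1}$, we obtain \eqref{rate}. The product in \eqref{rate} is at least $1+\gamma\sum_{i=n_0}^n\lambda_i$, which tends to infinity by (H2).
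\end{proof}

Under (H1) and (H2), an error bound is given in \cite{H} only for $\theta_n\equiv0$. Estimate \eqref{rate} extends it to the inertial case. For variational inequalities we obtain the following, where $P_C$ is the metric projection onto $C$.

\begin{corollary}
Let $A:H\to H$ be Lipschitz continuous, and suppose that $f(x,y)=\langle Ax,y-x\rangle$ satisfies {\rm(A2)}. Under {\rm(H1)}, {\rm(H2)} and {\rm(H3$'$)}, and for any $x_0,x_1\in C$, the iteration
\[
w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=P_C(w_n-\lambda_nAw_n)
\]
converges strongly to the unique $x^*\in C$ with $\langle Ax^*,y-x^*\rangle\ge0$ for all $y\in C$.
\end{corollary}

\begin{proof}
Conditions (A1) and (A4) are clear, and (A3) follows from the identity $f(x,z)-f(x,y)-f(y,z)=\langle Ax-Ay,z-y\rangle$. Since $\prox_{\lambda f(w,\cdot)}(w)=P_C(w-\lambda Aw)$, Theorem~\ref{theo1} applies.
\end{proof}

\section{Convergence with prior constants}\label{IRM2}

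When $\gamma$ and $L$ are known, one can use a constant stepsize $\lambda_n=\lambda$. Write $q=1+\lambda(2\gamma-L\sqrt\lambda)$ and $\sigma=1-L\sqrt\lambda$, and consider the conditions
\[
\text{(H4)}\ \ 0<\lambda<\min\Bigl\{\frac{4\gamma^2}{L^2},\frac1{L^2}\Bigr\},\qquad
\text{(H5$'$)}\ \ 0\le\theta_n\le\theta_*\le\frac{\sigma}{\sigma+2q}\ \text{ for all } n .
\]

\begin{theorem}\label{theo2}
Assume {\rm(A1)--(A4)}, {\rm(H4)} and {\rm(H5$'$)}. Then $q>1$, and the iterates of Algorithm~\ref{alg} satisfy
\[
\|x_{n+1}-x^*\|\le\Bigl(\frac{V_1}{1-\theta_*}\Bigr)^{1/2}q^{-n/2}\qquad\text{for all } n\ge1 .
\]
\end{theorem}

\begin{proof}
Condition (H4) gives $q>1$ and $\sigma>0$. Then (H5$'$) gives $\theta_*<1$ and $2\theta_*q\le(1-\theta_*)\sigma$. By Lemma~\ref{key}, $(1-\theta_*)a_{n+1}\le V_{n+1}\le q^{-n}V_1$.
\end{proof}

\begin{remark}
In our notation, \cite[Theorem 2]{H} assumes (H4) and $\theta_n\equiv\theta<\min\{q-1,\ \sigma/(\sigma+2q)\}$, and obtains the ratio $\sqrt{(1+\theta)/q}$. Theorem~\ref{theo2} removes the restriction $\theta<q-1$ and the factor $1+\theta$. The last remark of \cite{H} suggests that the loss caused by inertia may come from the method of proof, and Theorem~\ref{theo2} confirms this. Indeed, if $x_0=x_1$, then $t_1=0$ and the bound reads $\|x_{n+1}-x^*\|\le q^{-n/2}\|x_1-x^*\|$, which is what \eqref{step} gives without inertia. Ratios that do not depend on the inertial parameter were obtained for Krasnoselskii--Mann iterations in \cite{MFP,CP}.
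\end{remark}

\section{Conclusions}

Both convergence theorems for the inertial regularized algorithm follow from the single inequality $q_nV_{n+1}\le V_n$. After the usual estimate for one proximal step, this inequality needs only the convexity of a quadratic function and the parallelogram law. The threshold $1/3$ is the limit of condition \eqref{cond} as the stepsize tends to zero, and below it the inertial parameters may vary arbitrarily.

\end{document}
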